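# Optimal Value Activation: Exact Error of the Generalized-activated Weighting Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor-critic methods need value targets that are neither too high nor too low. The generalized-activated weighting operator of Lyu et al. (2021) builds such a target by averaging Q values with weights given by a non-decreasing activation. Their main theorem bounds its distance from the max operator by comparing the activation with an exponential. We determine the worst-case distance exactly, for every activation and every profile of near-optimal action volumes. We also determine the exact worst-case limiting error of value iteration. This bound needs a volume assumption on the optimal Q-function only, whereas the earlier bound involves every iterate. The formulas let us optimize over activations. When one near-optimal volume and the ratio of extreme weights are prescribed, we find the least error in closed form and a piecewise polynomial activation that attains it. For every profile, softmax is optimal within a factor of 2, and this factor is sharp for a single update. Finally, for the minimum of $J$ independent critics with mean squared error $\sigma^2$, the least worst-case excess bias is asymptotic to an explicit constant divided by $J\ln(1/\sigma)$.

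**Highlights**

- The worst-case errors of the operator and of its value iteration are found exactly.
- An explicit piecewise polynomial activation is minimax optimal.
- No activation improves on softmax by more than a factor of 2.
- A second independent critic asymptotically halves the best attainable excess bias.

## 1. Introduction

In continuous control, a critic estimates action values and an actor follows these estimates. Maximizing over an inaccurate critic tends to overestimate, and the double-critic correction in TD3 (Fujimoto et al., 2018) can underestimate. One compromise is to replace the maximum by a weighted average. Pan et al. (2020b) use softmax weights. Lyu et al. (2021) allow any non-decreasing weight function $g$, and build the GD2 and GD3 algorithms on the resulting operator $GA_g$.

The main theorem of Lyu et al. is as follows. Let $F$ be the volume of the $\epsilon$-optimal actions, and suppose that $e^{\beta y}\le g(y)\le e^{\beta(y+T)}$ at the relevant values $y$. Then

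$$
0\le \max_a Q(s,a)-GA_g(Q(s,\cdot))\le \epsilon+T+\frac{|\mathcal A|-1-\ln F}{\beta}. \tag{1}
$$

(Their statement prints $+\ln F$, but their proof gives the sign above.) Their second theorem sums (1) along value iteration, and so involves the volumes $F$ of all iterates. Neither theorem has a matching lower bound. Both see $g$ only through an exponential envelope, so they cannot identify the best activation.

We replace both bounds by exact answers and then optimize the activation. Our contributions are these:

- We find the exact worst-case distance to the max operator, without an exponential envelope and using any number of tolerances $\epsilon$ at once (Theorem 1).
- We show that the worst-case limiting error of value iteration is the root of one scalar equation (Theorem 2).
- We find a minimax activation for the volume information used in (1), and prove a sharp comparison between softmax and all other activations (Theorems 3 and 4).
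- We determine the least worst-case bias under noisy critics, including its leading constant (Theorem 5).

Sections 2 and 3 give background and notation. Section 4 analyzes a fixed activation, Section 5 optimizes it, Section 6 treats the common activations, and Section 7 concludes.

## 2. Related Work

The softmax operator is not a non-expansion, and its value iteration can have several fixed points (Asadi and Littman, 2017). Song et al. (2019) bound its error for finitely many actions. With $n$ actions, Pan et al. (2020a) obtain the limiting bound $\ln n/(\beta(1-\gamma))$, and the one-step estimate $\ln n/\beta$ also underlies the Q-learning analysis of Lee and Na (2024). Pan et al. (2020b) prove (1) for softmax on continuous actions. For concave objectives on a convex body in $\mathbb R^d$, the softmax gap is at most $d/\beta$ (Kalai and Vempala, 2006; de Klerk and Laurent, 2017). We do not assume concavity.

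Other work studies how to soften a maximum. Epasto et al. (2020) show that exponential weights are optimal up to constants when smoothness is measured by Rényi divergence. Huang et al. (2025) study selection under coverage and mean squared reward error, and obtain optimal guarantees through $\chi^2$ regularization. Lan et al. (2020) analyze the minimum of several critics under uniformly distributed errors.

The closest work is Lyu et al. (2021), and we know of no sharper bounds for general activations. We borrow three ideas. Turning a ratio into a root-finding problem is the method of Dinkelbach (1967). The Lambert function arises from the same optimization in logit pricing (Li and Huh, 2011; Zhang et al., 2018), so we claim no novelty for the softmax constant. The averaging over translations in Theorem 4 follows the Hunt–Stein invariance idea (Lehmann and Romano, 2005).

## 3. Preliminaries

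Consider a Markov decision process (MDP) with discount $\gamma\in(0,1)$ and rewards in $[0,R]$, and put $H=R/(1-\gamma)$. Other bounded reward ranges reduce to this one by translating the rewards and the activation. The action space $\mathcal A\subset\mathbb R^d$ is compact with volume $|\mathcal A|>0$, and $\mu$ is its uniform probability measure. We assume that the optimal functions $Q^*$ and $V^*=\sup_aQ^*(\cdot,a)$ are measurable and satisfy the Bellman equation.

An *activation* is a non-decreasing function $g:[0,H]\to(0,\infty)$, possibly discontinuous. For measurable $q:\mathcal A\to[0,H]$, let

$$
GA_g(q)=\frac{\int q\,g(q)\,d\mu}{\int g(q)\,d\mu}.
$$

Thus $GA_g(q)-v$ has the sign of $\int(q-v)g(q)\,d\mu$. Value iteration starts from $V_0$ with values in $[0,H]$ and sets

$$
Q_{t+1}(s,a)=r(s,a)+\gamma\,\mathbb E[V_t(s')\mid s,a],\qquad V_{t+1}(s)=GA_g(Q_{t+1}(s,\cdot)).
$$

All iterates stay in $[0,H]$.

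We write $x_+=\max\{x,0\}$, and $W$ for the Lambert function, defined by $W(x)e^{W(x)}=x$ for $x\ge0$. For $\kappa>0$ and $w=W(\kappa/e)$,

$$
\max_{x\ge0}\frac{\kappa x}{\kappa+e^x}=w,\quad\text{attained at }x=1+w. \tag{2}
$$

Indeed, $e^{1+w}=\kappa/w$, so the tangent to $e^x$ at $1+w$ gives $e^x\ge\kappa x/w-\kappa$.

## 4. Exact Error of the Generalized-activated Weighting Operator

### 4.1 What determines the distance to the max operator?

An integral cannot detect a maximum unless enough actions are nearly optimal. We record this information at all scales.

**Definition 1.** A *profile* is a non-decreasing function $\xi:(0,1]\to[0,H]$. For $m\in[0,H]$, let $\mathcal Q(m)$ be the set of measurable $q:\mathcal A\to[0,H]$ with

$$
\mu\{q\ge m-\xi(u)\}\ge u\quad\text{for all }u\in(0,1].
$$

We call $q$ *covered* if $q\in\mathcal Q(\sup q)$.

For $0<p<1$, the *$(p,\epsilon)$-profile* equals $\epsilon$ on $(0,p]$ and $H$ on $(p,1]$. It says only that a fraction $p$ of the actions is $\epsilon$-optimal. This is the information used in (1), with $F=p|\mathcal A|$. For this profile we always write

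$$
\kappa=(1-p)/p,\qquad w=W(\kappa/e).
$$

Profiles also express regularity. If $\mathcal A$ is convex with diameter $D$, every $C$-Lipschitz $q$ is covered for $\xi(u)=\min\{H,CDu^{1/d}\}$. To see this, shrink $\mathcal A$ towards a maximizer by the factor $u^{1/d}$.

The operator is not monotone: raising a poor action's value increases its weight and can lower the average. The worst case must therefore be sought among all values above the profile.

**Definition 2.** For $v\in\mathbb R$, $y\le H$ and $m\in[0,H]$, put

$$
h_v(y)=\inf_{y_+\le z\le H}(z-v)g(z),\qquad \Psi_m(v)=\int_0^1h_v(m-\xi(u))\,du .
$$

Let $\phi(m)$ be the zero of $\Psi_m$, and set

$$
\Gamma_g(m)=m-\phi(m),\qquad \bar\Gamma_g(L)=\sup_{0\le m\le L}\Gamma_g(m).
$$

Let $E_g\in[0,H]$ be the solution of

$$
(1-\gamma)E_g=\bar\Gamma_g(H-\gamma E_g). \tag{3}
$$

### 4.2 Theoretical Analysis

We first check that these quantities are well defined.

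**Lemma 1.** *The zero $\phi(m)$ exists, is unique, lies in $[0,m]$, and depends only on the restriction of $g$ to $[0,m]$. The map*

$$
\Phi(x)=\gamma x+\bar\Gamma_g(H-\gamma x)
$$

*is a non-decreasing $\gamma$-contraction of $[0,H]$. Its fixed point is $E_g$, and $\Phi(x)-x$ has the sign of $E_g-x$.*

*Proof.* The function $h_v$ is bounded and non-decreasing. For $v<v'$,

$$
g(0)(v'-v)\le h_v(y)-h_{v'}(y)\le g(H)(v'-v).
$$

Hence $\Psi_m$ is continuous and strictly decreasing. Clearly $\Psi_m(0)\ge0$, and the choice $z=m$ gives $\Psi_m(m)\le0$. So there is a unique zero, and it lies in $[0,m]$. Since $(z-v)g(z)$ is non-decreasing for $z\ge v$, the infimum in $h_v(y)$ can be restricted to $z\le m$ whenever $v,y\le m$. This proves the first sentence.

As $\Psi_m(v)$ is non-decreasing in $m$, so is $\phi$. For $L\le m\le L'$ we obtain $\Gamma_g(m)\le L'-\phi(L)=\Gamma_g(L)+L'-L$. Thus $\bar\Gamma_g$ is non-decreasing and 1-Lipschitz, and $0\le\bar\Gamma_g(L)\le L$. The claims about $\Phi$ follow. ∎

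Our first main result identifies $\Gamma_g$ as the best possible right-hand side in (1).

**Theorem 1 (Exact distance).** *Fix any activation, any profile and $m\in[0,H]$.*

1. *Every $q\in\mathcal Q(m)$ satisfies $GA_g(q)\ge m-\Gamma_g(m)$. In particular, every covered $q$ with supremum $m$ satisfies*
$$0\le \sup q-GA_g(q)\le\Gamma_g(m).$$
2. *For every $\lambda\in[0,\Gamma_g(m))$, there is a continuous covered $q$ with maximum $m$ and $GA_g(q)=m-\lambda$.*

*Proof.* See Appendix A.1. ∎

**Corollary 1.** *For the $(p,\epsilon)$-profile, $\Gamma_g(m)=m$ if $m\le\epsilon$. Otherwise, with $y=m-\epsilon$,*

$$
\Gamma_g(m)=\epsilon+\sup_{0\le z\le y}\frac{\kappa\,(y-z)}{\kappa+g(y)/g(z)}. \tag{4}
$$

*If $\beta>0$ and $e^{\beta z}\le g(z)\le e^{\beta(z+T)}$ on $[0,m]$, then*

$$
\Gamma_g(m)\le\epsilon+\frac{W(\kappa e^{\beta T-1})}{\beta}<\epsilon+T+\frac{\ln(1/p)}{\beta}. \tag{5}
$$

*Proof.* Here $\Psi_m(v)=p\,h_v(m-\epsilon)+(1-p)h_v(0)$. If $m\le\epsilon$, then $\Psi_m(0)=0$.

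Otherwise $\Psi_m(y)\le0$, so $\phi(m)\le y$. For $v\le y$ we have $h_v(y)=(y-v)g(y)$, and the infimum in $h_v(0)$ can be restricted to $[0,y]$. Hence $\Psi_m(v)\ge0$ exactly when

$$
v\le\frac{p\,y\,g(y)+(1-p)\,z\,g(z)}{p\,g(y)+(1-p)\,g(z)}=y-\frac{\kappa(y-z)}{\kappa+g(y)/g(z)}\quad\text{for all }z\in[0,y].
$$

This gives (4).

For (5), insert $g(y)/g(z)\ge e^{\beta(y-z-T)}$ and apply (2) with $\kappa e^{\beta T}$ in place of $\kappa$. The strict inequality follows from $W(x)\le\ln(1+x)$ and $1+\kappa e^{\beta T-1}<e^{\beta T}/p$. ∎

**Remark 1.** Since $\ln(1/p)=\ln|\mathcal A|-\ln F\le|\mathcal A|-1-\ln F$, even the relaxation (5) is strictly smaller than (1). If the envelope holds only at the values taken by $q$, first clip $g$ between the two exponentials. This leaves $GA_g(q)$ unchanged.

We next turn to value iteration, which need not converge.

**Condition 1.** For every $t\ge1$ and every state $s$, at least one of $Q^*(s,\cdot)$ and $Q_t(s,\cdot)$ is covered.

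**Theorem 2 (Value iteration).** *Fix any activation and any profile.*

1. *Under Condition 1,*
$$\|V_t-V^*\|_\infty\le E_g+\gamma^t\big(\|V_0-V^*\|_\infty-E_g\big)_+ .$$
2. *Let $0\le x<E_g$. There is a finite-state MDP, with rewards and transitions continuous in the action, on which the iteration has a fixed point $\bar V$ with $\|\bar V-V^*\|_\infty>x$. The Q-function of $\bar V$ is covered in every state. If $g$ is continuous, then $V_t\to\bar V$ from every $V_0$.*
3. *For the $(p,\epsilon)$-profile with $\epsilon<R$, this MDP can be chosen so that $Q^*$ is also covered in every state.*

*Proof.* (1) Let $x_t=\|V_t-V^*\|_\infty$. Then $|Q_{t+1}-Q^*|\le\gamma x_t$, so $V_{t+1}\le V^*+\gamma x_t$.

For the other direction, fix $s$ and put $m=V^*(s)-\gamma x_t$. If $m<0$, then $V^*(s)-V_{t+1}(s)\le\gamma x_t$. If $m\ge0$, either alternative in Condition 1 gives $Q_{t+1}(s,\cdot)\in\mathcal Q(m)$. In the first case this is because $Q_{t+1}\ge Q^*-\gamma x_t$, and in the second because $\sup_aQ_{t+1}(s,a)\ge m$. As $m\le H-\gamma x_t$, Theorem 1 yields

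$$
V^*(s)-V_{t+1}(s)\le\gamma x_t+\Gamma_g(m)\le\Phi(x_t).
$$

Thus $x_{t+1}\le\Phi(x_t)$. By Lemma 1, $(x_{t+1}-E_g)_+\le\gamma(x_t-E_g)_+$, which proves the bound.

(2) Choose $x'\in(x,E_g)$ and put $\lambda=(1-\gamma)x'$. Since $\Phi(x')>x'$, some $m\le H-\gamma x'$ has $\Gamma_g(m)>\lambda$. Put $v=m-\lambda>0$. Theorem 1 supplies a continuous covered $q$ with maximum $m$ and $GA_g(q)=v$.

Take the states $\bot,0,1,\dots,n$. The states $\bot$ and $0$ are absorbing, with rewards $0$ and $(1-\gamma)v$ respectively. In a state $j\ge1$, action $a$ earns $(q(a)-\gamma v)_+$. It leads to $j-1$ with probability $\min\{1,q(a)/(\gamma v)\}$, and to $\bot$ otherwise. The rewards lie in $[0,R]$ because

$$
m-\gamma v=(1-\gamma)(m+\gamma x')\le R.
$$

Let $\bar V(\bot)=0$ and $\bar V(j)=v$ for $j\ge0$. Its Q-function is constant in the absorbing states. In the other states it equals $(q-\gamma v)_++\min\{\gamma v,q\}=q$. So $\bar V$ is a fixed point with a covered Q-function.

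A maximizer of $q$ earns the largest reward and surely moves to $j-1$, so it is optimal. Hence $V^*(j)-v=\lambda+\gamma(V^*(j-1)-v)$, with $V^*(0)=v$. It follows that

$$
V^*(n)-\bar V(n)=(1-\gamma^n)x',
$$

which exceeds $x$ for large $n$.

From any $V_0$, the iterates converge to $\bar V$ in the absorbing states. If $V_t(j-1)\to v$, then $Q_{t+1}(j,\cdot)\to q$ uniformly, and for continuous $g$ this gives $V_t(j)\to v$. Induction on $j$ proves convergence.

(3) Put $x_\epsilon=\epsilon/(1-\gamma)$. Since $\epsilon<R$, we have $H-\gamma x_\epsilon>\epsilon$, so (4) gives $\Phi(x_\epsilon)>x_\epsilon$. Thus $E_g>x_\epsilon$, and we may take $x'>x_\epsilon$ above, that is, $\lambda>\epsilon$. Every action with $q(a)\ge m-\epsilon$ then has $q(a)>v$ and surely moves to $j-1$. For these actions, $V^*(j)-Q^*(j,a)=m-q(a)\le\epsilon$, and they have measure at least $p$. ∎

**Remark 2.** Parts 1 and 2 show that $E_g$ is the supremum of $\limsup_t\|V_t-V^*\|_\infty$ under Condition 1. For the $(p,\epsilon)$-profile with $\epsilon<R$, part 3 shows that it is also the supremum over MDPs with covered $Q^*$. That hypothesis is a property of the MDP alone and does not refer to the iterates.

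## 5. Bias Alleviation with Optimal Activations

### 5.1 Optimal activation upon an exact critic

A steep activation stays close to the maximum, but it can amplify critic errors. We measure steepness by the *weight ratio* $g(H)/g(0)$, which bounds the density of the normalized weights with respect to $\mu$. Let $\mathcal G_K$ be the set of activations with weight ratio at most $K$. Section 5.2 removes this constraint and models the critic errors directly.

The following lemma converts a one-step bound into a bound for value iteration.

**Lemma 2.** *Let $0\le\epsilon<R$ and $0<c<1$, and put $\ell_c=(R-\epsilon)/(1-\gamma+\gamma c)$. If $\bar\Gamma_g(\epsilon+\ell_c)\ge\epsilon+c\ell_c$, then $E_g\ge H-(1-c)\ell_c$. Equality in the hypothesis gives equality in the conclusion.*

*Proof.* The number $x=H-(1-c)\ell_c$ satisfies $H-\gamma x=\epsilon+\ell_c$ and $(1-\gamma)x=\epsilon+c\ell_c$. In particular $x\in[0,H]$. Apply the sign statement of Lemma 1. ∎

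**Theorem 3 (Optimal activation).** *Take the $(p,\epsilon)$-profile and $K\ge1$, and put*

$$
c_K=\max_{n=1,2,\dots}\frac{\kappa}{n(\kappa+K^{1/n})}.
$$

*For $\epsilon<L\le H$ and $\ell=L-\epsilon$,*

$$
\min_{g\in\mathcal G_K}\bar\Gamma_g(L)=\epsilon+c_K\,\ell .
$$

*The minimum is attained by the continuous piecewise polynomial activation*

$$
g_{K,\ell}(y)=\max\left\{1,\ \max_{n\ge1}\left[\kappa\left(\frac{\min\{y,\ell\}}{n\,c_K\,\ell}-1\right)_+\right]^n\right\}.
$$

*If $\epsilon<R$, then also*

$$
\min_{g\in\mathcal G_K}E_g=H-\frac{(1-c_K)(R-\epsilon)}{1-\gamma+\gamma c_K}, \tag{6}
$$

*and this minimum is attained by $g_{K,\ell}$ with $\ell=\ell_{c_K}$.*

*Proof.* By (4),

$$
\bar\Gamma_g(L)=\epsilon+\sup_{0\le z\le y\le\ell}\frac{\kappa(y-z)}{\kappa+g(y)/g(z)}. \tag{7}
$$

Let $g\in\mathcal G_K$ and divide $[0,\ell]$ into $n$ equal intervals. The ratios of $g$ across these intervals have product at most $K$, so one of them is at most $K^{1/n}$. Using that interval in (7) and maximizing over $n$ gives $\bar\Gamma_g(L)\ge\epsilon+c_K\ell$.

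For the converse, write $G=g_{K,\ell}$, $\lambda=c_K\ell$ and $P(x)=\kappa(x/\lambda-1)_+$. On $[0,\ell]$,

$$
G(y)=\max\Big\{1,\ \max_{n\ge1}P(y/n)^n\Big\}.
$$

Only the terms with $n<1/c_K$ can be nonzero. So $G$ is continuous, non-decreasing and piecewise polynomial, with $G(0)=1$. The definition of $c_K$ gives $P(\ell/n)\le K^{1/n}$, with equality for a maximizing $n$. Hence $G$ has weight ratio exactly $K$.

We claim that

$$
G(y)\ge P(y-z)\,G(z)\qquad(0\le z\le y\le\ell). \tag{8}
$$

This is trivial if $P(y-z)=0$. If $G(z)=1$, it follows from $G(y)\ge P(y)\ge P(y-z)$. In the remaining case, $G(z)=P(z/n)^n$ for some $n$, and both $P(z/n)$ and $P(y-z)$ are positive. Since $P$ is affine where it is positive, the arithmetic–geometric mean inequality gives

$$
P(z/n)^nP(y-z)\le\left(\frac{nP(z/n)+P(y-z)}{n+1}\right)^{n+1}=P\Big(\frac{y}{n+1}\Big)^{n+1}\le G(y).
$$

This proves (8). Therefore $\kappa+G(y)/G(z)\ge\kappa(y-z)/\lambda$, and (7) yields $\bar\Gamma_G(L)\le\epsilon+\lambda$.

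Finally, apply the result just proved with $\ell=\ell_{c_K}$, and use Lemma 2 to obtain (6). ∎

**Corollary 2.** *For $K>1$,*

$$
\frac{w}{\ln K+1+w}\le c_K\le\frac{w}{\ln K}. \tag{9}
$$

*If $\epsilon<R$ and some $g\in\mathcal G_K$ has $E_g\le H/2$, then $\ln K\ge w/(1-\gamma)-1-w$.*

*Proof.* The upper bound is (2) with $x=(\ln K)/n$. For the lower bound, take $n=\lceil\ln K/(1+w)\rceil$. Then $K^{1/n}\le e^{1+w}=\kappa/w$, so $c_K\ge w/(n(1+w))$, and $n(1+w)\le\ln K+1+w$. If $E_g\le H/2$, then (6) forces $c_K\le(1-\gamma)/(2-\gamma)\le1-\gamma$. Now use (9). ∎

A useful worst-case guarantee thus requires a weight ratio exponential in the horizon $1/(1-\gamma)$, whatever the shape of the activation. The next theorem limits what the shape can achieve for an arbitrary profile.

**Theorem 4 (Softmax is optimal within a factor of 2).** *Fix any profile, any activation $g$ and $L\in(0,H]$. Put*

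$$
\beta=\frac1L\ln\frac{g(L)}{g(0)},\qquad g^{\exp}(y)=e^{\beta\min\{y,L\}}.
$$

*The weight ratio of $g^{\exp}$ is at most that of $g$, and*

$$
\bar\Gamma_{g^{\exp}}(L)\le2\,\bar\Gamma_g(L).
$$

*No constant smaller than 2 works for all profiles and activations. If $L=H-\gamma E_g$, then also $E_{g^{\exp}}\le2E_g$.*

*Proof.* See Appendix A.2. ∎

For $L=H$, the activation $g^{\exp}$ gives the ordinary softmax operator.

### 5.2 Optimal activation upon single and double noisy critics

GD2 applies the operator to one critic, and GD3 applies it to the minimum of two. Lyu et al. compare the signed biases of these targets. We ask how small the absolute bias can be made.

Let $q$ be covered for the $(p,\epsilon)$-profile. Let $\hat q_1,\dots,\hat q_J:\mathcal A\to[0,H]$ be independent, jointly measurable random functions with

$$
\mathbb E\big(\hat q_i(a)-q(a)\big)^2\le\sigma^2\quad\text{for all }a\text{ and }i.
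$$

Each critic may be biased, and its errors may be correlated across actions. Define

$$
B_J(g,\sigma)=\sup\Big|\,\mathbb E\,GA_g\big(\min_i\hat q_i\big)-\sup_a q(a)\Big|,
$$

where the outer supremum is over all such $q$ and critics.

**Theorem 5 (Least attainable bias).** *Fix $H$, $p$, $J$ and $0\le\epsilon<H$, and let $\Lambda=\ln(H/\sigma)$. As $\sigma\to0$,*

$$
\inf_gB_J(g,\sigma)=\epsilon+\frac{(H-\epsilon)\,w}{2J\Lambda}+O\!\left(\frac{\ln\Lambda}{\Lambda^2}\right),
$$

*where the infimum is over all activations.*

*Proof.* See Appendix A.3. ∎

**Remark 3.** In this model, passing from the GD2 target to the GD3 target halves the leading term of the bias above $\epsilon$.

**Remark 4.** The logarithmic rate is a limitation of fixed activations. Consider instead the upper tail mean, the usual conditional value-at-risk. It is the supremum of $\int\rho\,q\,d\mu$ over probability densities $\rho\le1/p$. For covered $q$ it is within $\epsilon$ of $\sup q$, and by Cauchy–Schwarz it is $p^{-1/2}$-Lipschitz in $L^2(\mu)$. Its absolute bias is therefore at most $\epsilon+\sigma\sqrt{J/p}$, a guarantee of the type obtained by Huang et al. (2025). Theorem 5 shows that no choice of activation matches this rate.

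## 6. Examples

We evaluate the three families of Lyu et al. for the $(p,\epsilon)$-profile with $\epsilon<R$. The parameters $\alpha,\beta,k,b$ are positive.

**How does the exponential activation perform?** For $g(y)=e^{\beta y}$, equations (2) and (7) give $\bar\Gamma_g(L)=\epsilon+w/\beta$ whenever $L\ge\epsilon+(1+w)/\beta$. Substituting in (3),

$$
E_g=\frac{\epsilon+w/\beta}{1-\gamma}\qquad\text{if }\beta(R-\epsilon)\ge w+1-\gamma .
$$

**How does the polynomial activation perform?** For $g(y)=\alpha y^k+b$, take $z=ky/(k+1)$ in (4). Then $g(y)/g(z)\le(1+1/k)^k\le e$, so Lemma 2 applies with $c=\kappa/((k+1)(\kappa+e))$. Since $\ell_c\le R/c$,

$$
E_g\ge H-(k+1)(1+e/\kappa)R,
$$

for all $\alpha$ and $b$. For example, let $k=2$ and $\gamma=0.99$, so that $H=100R$. The limiting error can exceed $88R$ even if half of the actions are optimal in every state.

**How does the tanh activation perform?** For $g(y)=\tanh(\beta y)+b$, the weight ratio is at most $1+1/b$. Taking $z=0$ in (4), Lemma 2 applies with $c=\kappa/(\kappa+1+1/b)$ and gives

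$$
E_g\ge H-(1+1/b)R/\kappa .
$$

For the last two families with fixed parameters, $E_g/H\to1$ as $\gamma\to1$. These are worst-case statements about value estimates. They do not contradict the good returns that Lyu et al. report on particular tasks.

## 7. Conclusion

We determined the worst-case error of the generalized-activated weighting operator and of its value iteration, for every activation and profile. The formulas lead to an explicit minimax activation, a sharp comparison with softmax, and the leading term of the least bias under noisy critics.

Our results concern the exact integral operator, and Theorem 5 assumes independent critics. Sampled actions and correlated critics remain to be treated, as does the exact minimax activation for a general profile.

## Appendix A. Omitted Proofs

### A.1 Proof of Theorem 1

(1) The decreasing rearrangement $q^\downarrow(u)=\sup\{y:\mu\{q\ge y\}\ge u\}$ has, under Lebesgue measure on $(0,1]$, the same distribution as $q$. If $q\in\mathcal Q(m)$, then $q^\downarrow(u)\ge(m-\xi(u))_+$. With $v=\phi(m)$,

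$$
\int(q-v)g(q)\,d\mu=\int_0^1(q^\downarrow-v)g(q^\downarrow)\,du\ge\Psi_m(v)=0.
$$

Hence $GA_g(q)\ge\phi(m)$. Also $GA_g(q)\le\sup q$, since it is an average.

(2) For $\lambda=0$, take $q\equiv m$. Otherwise put $v=m-\lambda\in(\phi(m),m)$, so that $\Psi_m(v)<0$.

Fix an integer $N\ge2$. Let $z_0=m$, and for $1\le i<N$ choose $z_i\in[(m-\xi(i/N))_+,m]$ with

$$
(z_i-v)g(z_i)\le h_v(m-\xi(i/N))+1/N .
$$

The restriction $z_i\le m$ is allowed by the proof of Lemma 1.

Define a continuous $f:[0,1]\to[0,m]$ as follows. It equals $m$ on $[0,1/N]$. On $[i/N,(i+1)/N]$ with $i\ge1$, it moves linearly from $z_{i-1}$ to $z_i$ over an initial segment of length $N^{-2}$, and then stays at $z_i$.

Since $\xi$ is non-decreasing, both $z_{i-1}$ and $z_i$ are at least $m-\xi(u)$ for $u\ge i/N$. Therefore

$$
f\ge m-\xi(u)\ \text{ on }[0,u],\quad\text{for every }u\in(0,1]. \tag{10}
$$

The linear segments have total length at most $1/N$, and the integrand below is bounded. Hence

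$$
I:=\int_0^1(f-v)g(f)\,du=\frac1N\sum_{i=1}^{N-1}h_v(m-\xi(i/N))+O(1/N).
$$

The function $u\mapsto h_v(m-\xi(u))$ is bounded and monotone, so these Riemann sums tend to $\Psi_m(v)<0$. Fix $N$ with $I<0$, and choose $\tau\in(0,1)$ such that

$$
\tau(m-v)g(m)+(1-\tau)I=0. \tag{11}
$$

Let $U(a)=\mu\{a':a'_1\le a_1\}$, where $a_1$ is the first coordinate of $a$. Hyperplanes have measure zero, so $U$ is continuous and is uniformly distributed on $[0,1]$ under $\mu$. Put

$$
q(a)=f\!\left(\frac{(U(a)-\tau)_+}{1-\tau}\right).
$$

This function is continuous with maximum $m$. Its distribution is a mixture of a point mass at $m$, with weight $\tau$, and the distribution of $f$. By (10) it is covered, and by (11) it satisfies $GA_g(q)=v$. ∎

### A.2 Proof of Theorem 4

Put $K=g(L)/g(0)=e^{\beta L}$. This is the weight ratio of $g^{\exp}$, and $K\le g(H)/g(0)$. Join two copies of $g$ by setting

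$$
\tilde g(y)=g(y)\ \ (0\le y\le L),\qquad \tilde g(y)=Kg(y-L)\ \ (L\le y\le2L).
$$

We show that some translate of any covered function has a gap under $\tilde g$ at least as large as its softmax gap. We then split that gap between the two copies.

*Averaging.* The function $\rho(y)=e^{-\beta y}\tilde g(y)$ satisfies $\rho(y+L)=\rho(y)$ on $[0,L]$. So for $z\in[0,L]$,

$$
\int_0^Le^{-\beta\zeta}\,\tilde g(z+\zeta)\,d\zeta=e^{\beta z}\int_0^L\rho(y)\,dy .
$$

Let $q$ be covered with supremum $m\le L$, and let $v=GA_{g^{\exp}}(q)$. By Fubini's theorem,

$$
\int_0^Le^{-\beta\zeta}\int(q-v)\,\tilde g(q+\zeta)\,d\mu\,d\zeta=\Big(\int_0^L\rho\Big)\int(q-v)e^{\beta q}\,d\mu=0.
$$

The inner integral on the left is therefore non-positive for some $\zeta\in[0,L]$. With $f=q+\zeta$ and $M=m+\zeta$, this means

$$
m-v\le M-GA_{\tilde g}(f). \tag{12}
$$

*Splitting.* If $M\le L$, the right side of (12) is at most $\bar\Gamma_g(L)$, because $f$ is covered.

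Otherwise put $f_1=\min\{f,L\}$ and $f_2=(f-L)_+$. Their suprema are $L$ and $M-L\le L$. Both are covered, since they are non-decreasing 1-Lipschitz functions of $q$. The right side of (12) is the $\tilde g(f)$-weighted mean of

$$
M-f=(L-f_1)+(M-L-f_2).
$$

For the first summand, replace the weight $\tilde g(f)$ by $g(f_1)$. This only lowers weights on $\{f>L\}$, where the summand takes its smallest possible value. So its mean does not decrease.

For the second summand, replace the weight by $Kg(f_2)$. This only raises weights on $\{f<L\}$, where the summand takes its largest possible value. Again its mean does not decrease. Hence

$$
m-v\le\big(L-GA_g(f_1)\big)+\big(M-L-GA_g(f_2)\big)\le2\bar\Gamma_g(L).
$$

Taking the supremum over $q$ and using Theorem 1(2) gives $\bar\Gamma_{g^{\exp}}(L)\le2\bar\Gamma_g(L)$.

*Value iteration.* Let $L=H-\gamma E_g$. We may assume $E_{g^{\exp}}\ge E_g$. Then (3) gives

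$$
(1-\gamma)E_{g^{\exp}}\le\bar\Gamma_{g^{\exp}}(L)\le2\bar\Gamma_g(L)=2(1-\gamma)E_g .
$$

*Sharpness.* Take the $(p,0)$-profile with $\kappa>1$. For $\eta>0$, let $K=\kappa^{1+\eta}$ and $g=g_{K,L}$. Since $K\ge\kappa$, every term defining $c_K$ is at most $1/2$, so $\bar\Gamma_g(L)\le L/2$. Taking $z=0$ and $y=L/(1+2\eta)$ in (7) gives

$$
\bar\Gamma_{g^{\exp}}(L)\ge\frac{L}{1+2\eta}\cdot\frac{\kappa}{\kappa+\kappa^{(1+\eta)/(1+2\eta)}}.
$$

The right side tends to $L$ when first $\kappa\to\infty$ and then $\eta\to0$. ∎

### A.3 Proof of Theorem 5

Rescale so that $H=1$, and let $\sigma$ be small. Write $\hat q=\min_i\hat q_i$ and $m=\sup q$.

*Lower bound.* Put $K_0=\Lambda\sigma^{-2J}$. Suppose first that $g\in\mathcal G_{K_0}$. Exact critics are admissible, so Theorems 1 and 3 and inequality (9) give

$$
B_J(g,\sigma)\ge\bar\Gamma_g(1)\ge\epsilon+\frac{(1-\epsilon)w}{2J\Lambda+\ln\Lambda+1+w}. \tag{13}
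$$

Now suppose that $g(1)/g(0)>K_0$. Split the binary digits of the variable $U$ from Appendix A.1 into $J$ subsequences. This gives functions $U_1,\dots,U_J$ on $\mathcal A$ that are independent and uniform under $\mu$. Take $q\equiv0$, draw independent uniform numbers $\omega_1,\dots,\omega_J\in[0,1)$, and set

$$
\hat q_i(a)=\mathbf 1\big\{(U_i(a)+\omega_i)\bmod1<\sigma^2\big\}.
$$

These critics are independent and have mean squared error $\sigma^2$ at every action. For every draw, $\mu\{\hat q=1\}=\sigma^{2J}$. Hence

$$
GA_g(\hat q)=\frac{\sigma^{2J}g(1)}{\sigma^{2J}g(1)+(1-\sigma^{2J})g(0)}\ge\frac{\Lambda}{\Lambda+1}.
$$

This tends to $1>\epsilon$. So for small $\sigma$, the final bound in (13) holds for every activation.

*Upper bound.* Put

$$
\eta=\Lambda^{-2},\qquad K=\eta^{2J+1}\sigma^{-2J},\qquad \beta=\frac{\ln K}{1-\epsilon},\qquad g(y)=e^{\beta\min\{y,\,1-\epsilon\}}.
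$$

For small $\sigma$ we have $K>1$ and $\eta<\min\{p,1-\epsilon\}$.

We first bound overestimation. The normalized weights are at most $K$, and $\hat q-m\le\eta+\mathbf 1\{\hat q>q+\eta\}$. Independence and Markov's inequality give $\Pr(\hat q(a)>q(a)+\eta)\le(\sigma/\eta)^{2J}$. Therefore

$$
\mathbb E\,GA_g(\hat q)-m\le\eta+K(\sigma/\eta)^{2J}=2\eta. \tag{14}
$$

For underestimation, let $Z=\mu\{\hat q<q-\eta\}$. A union bound gives $\mathbb EZ\le J\sigma^2/\eta^2$, so $\Pr(Z>\eta)\le J\sigma^2/\eta^3$. When $Z\le\eta$, the function $\hat q$ belongs to $\mathcal Q(m)$ for the $(p-\eta,\epsilon+\eta)$-profile. For that profile, (4) involves only arguments below $1-\epsilon$, where $g$ is exponential. Theorem 1, Corollary 1 and (2) then give

$$
m-GA_g(\hat q)\le\epsilon+\eta+\frac{w'}{\beta},\qquad w'=W\!\left(\frac{1-p+\eta}{e\,(p-\eta)}\right)=w+O(\eta).
$$

When $Z>\eta$, the left side is at most 1. Consequently

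$$
m-\mathbb E\,GA_g(\hat q)\le\epsilon+\eta+\frac{(1-\epsilon)w'}{\ln K}+\frac{J\sigma^2}{\eta^3}. \tag{15}
$$

Here $\ln K=2J\Lambda-(4J+2)\ln\Lambda$ and $\sigma^2/\eta^3=\Lambda^6e^{-2\Lambda}$. Thus (14) and (15) give an upper bound that matches (13) up to $O(\Lambda^{-2}\ln\Lambda)$. ∎
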